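# ANALYTIC SQUARED HESSIAN METRICS THAT ARE CONFORMALLY HESSIAN AND APPLICATIONS TO OPTIMIZATION AND CONTROL.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steepest descent in Legendre coordinates on a bounded convex set, that is, the gradient flow of a squared Hessian metric. We ask when this flow is a mirror flow up to a state-dependent change of time. For real-analytic Legendre functions with positive definite Hessian in dimension $n\ge3$ we give the complete list: separable functions on boxes, radial functions on balls, and a finite-dimensional family on orthocentric simplices that contains the Shannon entropy. In particular, the softmax gradient flow is a time-changed mirror flow, with minus the geometric mean as potential. We deduce that softmax gradient descent with a small constant step minimizes every convex function with Lipschitz gradient on the $n$-simplex. Its worst-case error after $k$ steps is $O(k^{-1/(n+1)})$, and it can be of order $k^{-1/n}$. For the analytic Legendre functions outside the list, the online flow can suffer linear regret under every $\mathcal C^1$ state-dependent step size.

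*2020 Mathematics Subject Classification.* 53B12, 90C25, 65K05, 52A41, 93C15.

*Key words and phrases.* Legendre functions, squared Hessian metrics, mirror descent, softmax, orthocentric simplices, regret.

## 1. INTRODUCTION.

A common way to remove a convex constraint is to parametrize the feasible set and run gradient descent on the parameters. If $g$ is a Legendre function on a bounded open convex set $\Omega$, then $y=\nabla g(x)$ identifies $\Omega$ with $\mathbb R^n$. For the entropy on the simplex, the inverse map is the softmax.

Hermosilla [13] developed this idea into a geodesic search method for the flat metric $(\nabla^2g)^2$, building on a remark of Alvarez, Bolte and Brahic [2]. He obtains convergence of the values when the objective is convex in the new variable $y$. Ordinary convex programs are not covered, since a bounded function that is convex in $y\in\mathbb R^n$ is constant. Even the relative entropy can lose convexity in these coordinates [7].

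Hessian metrics have complementary properties. They are usually curved, but their gradient flows, known as mirror flows, decrease the Bregman distance to each minimizer of a convex objective. The variational structure behind this fact characterizes them [2, Section 3.1]. The same argument applies to any positive multiple of a Hessian metric, because a conformal factor only changes the speed along the trajectories.

In this paper we determine when the two theories meet, that is, when a squared Hessian metric is conformally Hessian. We assume that $n\ge3$, that $\Omega$ is bounded, and that $g$ is real-analytic with positive definite Hessian. Theorem 3.1 shows that $\Omega$ must be a box, a ball, or a simplex whose altitudes are concurrent, and it lists all the admissible functions $g$. On boxes and balls these involve arbitrary functions of one variable. On simplices there are only weighted Shannon entropies and a one-parameter deformation of them.

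The relation between reparametrized gradient descent and mirror descent was studied in [3, 10, 14], and in the online setting in [9]. These works give differential criteria and examples, among them the separable ones. Changing time in order to obtain a mirror flow is an idea of Azulay et al. [4], who used it for linear networks. We are not aware of an earlier classification, nor of the observation that softmax has this property.

As an application, we show that softmax gradient descent with a small constant step solves all smooth convex programs on the simplex, including those with minimizers on the boundary. For linear objectives, and more generally for Markov decision processes, convergence was proved in [1]. A rate $O(1/k)$, with a constant that depends on the instance, was given in [16]. Nonlinear convex objectives were treated in [18] under a Lipschitz condition on the inverse parametrization, which softmax violates near the boundary. Our bound depends on the objective only through bounds on its gradient and on the Lipschitz constant of its gradient. Its exponent is nearly optimal. A second application concerns objectives that are chosen in time by an opponent.

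**1.1. Notation.** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $[P,Q]=PQ-QP$, and $v\wedge w=vw^T-wv^T$. A function of $x\in\Omega$ is also regarded as a function of $y=\nabla g(x)$. Directional derivatives are denoted by $D_v$ in the variable $x$ and by $\partial_\xi$ in the variable $y$. Analytic means real-analytic.

## 2. PRELIMINARIES.

**2.1. Legendre coordinates.** We refer to [17, Section 26] for Legendre functions. Throughout the paper $n\ge2$ and

$$
(H)\qquad\begin{cases}\Omega\subseteq\mathbb R^n\text{ is nonempty, open, convex and bounded,}\\ g\text{ is a Legendre function with }\operatorname{int}(\operatorname{dom}g)=\Omega,\\ g\text{ is analytic and }G:=\nabla^2g\text{ is positive definite on }\Omega.\end{cases}
$$

The conjugate $\phi:=g^*$ is finite everywhere. By [17, Theorem 26.5] and the inverse function theorem, $\nabla g:\Omega\to\mathbb R^n$ is an analytic diffeomorphism with inverse $\nabla\phi$. We set
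$$A:=G(x)^{-1}=\nabla^2\phi(y),\qquad\text{so that}\qquad\partial_\xi=D_{A\xi}.$$
Conversely, every analytic $\phi$ on $\mathbb R^n$ with bounded gradient and positive definite Hessian arises in this way. Thus $(H)$ covers all minimal exponential families with bounded support.

The gradient flow of an objective $f$ for the metric $G^2$ is
$$\dot x=-G(x)^{-2}\nabla f(x),\qquad\text{or equivalently}\qquad\dot y=-\nabla(f\circ\nabla\phi)(y).\tag{1}$$
The explicit Euler scheme in $y$ is the steepest descent geodesic search of [13].

**2.2. Two elementary tools.** A simplex with vertices $p_0,\dots,p_n$ is *orthocentric* if its altitudes meet at a point $o$, called the orthocenter; see [8]. This means that $p_i-o$ is orthogonal to $p_j-p_k$ for all $j,k\ne i$. Equivalently, $\langle p_i-o,p_j-o\rangle$ is the same for all $i\neq j$.

**Lemma 2.1.** *A simplex is orthocentric if, for each $k$, the product $\langle p_i-p_k,p_j-p_k\rangle$ has a value $d_k$ independent of the distinct indices $i,j\neq k$.*

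*Proof.* Adding two such products gives $|p_i-p_j|^2=d_i+d_j$. There is a point $o$ for which $|p_i-o|^2-d_i$ does not depend on $i$, since this amounts to $n$ independent linear equations. Then $2\langle p_i-o,p_j-o\rangle=|p_i-o|^2+|p_j-o|^2-d_i-d_j$ does not depend on $i\ne j$. $\square$

Let $\mathcal V$ be a finite-dimensional space of analytic functions on $\mathbb R^n$ that is stable under partial differentiation. Then $\mathcal V$ is stable under translations and pointwise limits. The restrictions of its elements to lines are *exponential polynomials*, that is, solutions of homogeneous linear differential equations with constant coefficients.

**Lemma 2.2.** *An exponential polynomial that is integrable on $\mathbb R$ is zero.*

*Proof.* Its Fourier transform is continuous and is annihilated by multiplication with a nonzero polynomial. $\square$

## 3. CONFORMALLY HESSIAN METRICS INDUCED BY LEGENDRE FUNCTIONS.

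**3.1. Basic definitions.**

**Definition 3.1.** *The metric $G^2$ is conformally Hessian if there are a positive $\mu\in\mathcal C^1(\Omega)$ and $h\in\mathcal C^3(\Omega)$ with $\nabla^2h=\mu G^2$. We call $h$ a mirror potential. It is steep if $|\nabla h(x)|\to\infty$ as $x$ approaches the boundary of $\Omega$.*

In this case (1) reads
$$\frac{d}{dt}\nabla h(x)=-\mu(x)\nabla f(x).\tag{2}$$
This is the mirror flow of $h$ in the time $\tau(t)=\int_0^t\mu(x(s))\,ds$. Neither $h$ nor $\mu$ depends on $f$.

**Lemma 3.1.** *The matrix $\mu G^2$ is a Hessian in $x$ if and only if there is a function $\psi$ of $y$ such that*
$$\nabla^2\psi\,\nabla^2\phi=\mu I.\tag{3}$$
*In this case one can take $\nabla h(x)=\nabla\psi(y)$.*

*Proof.* Both conditions say that the $\mathbb R^n$-valued one-form $\mu G^2dx=\mu G\,dy$ is closed. $\square$

**3.2. The classification.** The following is our main result.

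**Theorem 3.1.** *Assume $(H)$ and $n\ge3$. The metric $G^2$ is conformally Hessian if and only if $\phi=g^*$ has one of the following forms.*

**a.** *$\phi(y)=\sum_{i=1}^n\phi_i(\langle e_i,y\rangle)$ for an orthonormal basis $e_1,\dots,e_n$.*

**b.** *$\phi(y)=\langle x_0,y\rangle+\Phi(|y-y_0|)$ for some $x_0,y_0\in\mathbb R^n$.*

**c.** *$\overline\Omega$ is an orthocentric simplex with vertices $p_0,\dots,p_n$ and orthocenter $o$, and*
$$\phi(y)=\frac1\kappa\log\Big(\sum_{i=0}^nw_ie^{\kappa\langle p_i,y\rangle}+\gamma e^{\kappa\langle o,y\rangle}\Big),$$
*where $\kappa>0$, $w_i>0$, $\gamma\ge0$, and $\gamma=0$ unless $o\in\Omega$.*

*Consequently, such a function $g$ exists on $\Omega$ if and only if $\overline\Omega$ is a rectangular box, a Euclidean ball or an orthocentric simplex.*

**Remark 3.1.** The theorem excludes every function $g$ satisfying $(H)$ on the set of density matrices, or of doubly stochastic matrices, of order at least three. In particular, neither the matrix softmax nor the Sinkhorn parametrization has this property.

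We prove sufficiency now and necessity in Section 4.

**Proposition 3.1.** *Assume $(H)$. In each of the cases a, b and c the metric $G^2$ is conformally Hessian. The mirror potential is steep in cases a and b, and in case c when $\gamma=0$ and $o\in\overline\Omega$.*

*Proof.* We solve (3). Steepness means that $|\nabla\psi(y)|\to\infty$ as $|y|\to\infty$.

*Case a.* Take $\mu=1$ and $\psi=\sum\psi_i(\langle e_i,y\rangle)$ with $\psi_i''=1/\phi_i''$. By the Cauchy–Schwarz inequality, $|\psi_i'(t)-\psi_i'(0)|\ge t^2/\operatorname{diam}\Omega$.

*Case b.* The function $\Phi$ extends to an even analytic function with $\Phi''>0$. Take $\psi=\Psi(|y-y_0|)$, where
$$\Psi'(r)=r\exp\int_0^r\Big(\frac{\Phi'(s)}{s^2\Phi''(s)}-\frac1s\Big)ds.$$
The integrand is odd and analytic, so $\psi$ is analytic. Since $\Phi''\Psi''=\Phi'\Psi'/r^2$, equation (3) holds. Moreover,
$$\int_1^r\frac{\Phi'(s)}{s^2\Phi''(s)}\,ds\ge\frac{\Phi'(1)(\log r)^2}{\operatorname{diam}\Omega}$$
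by the Cauchy–Schwarz inequality, so $\Psi'(r)\to\infty$.

*Case c with $\gamma=0$.* Let $\ell_i$ be the barycentric coordinates and $Z=e^{\kappa\phi}$. Then $\ell_i(x)=w_ie^{\kappa\langle p_i,y\rangle}/Z$ and $g=\kappa^{-1}\sum\ell_i\log(\ell_i/w_i)$. With $\mu=e^{\kappa\langle o,y\rangle}/Z$ we obtain
$$\mu G=\sum_{i=0}^n\frac{e^{-\kappa\langle p_i-o,y\rangle}}{\kappa w_i}\nabla\ell_i\nabla\ell_i^T.$$
Since $o$ lies on every altitude, $p_i-o=r_i\nabla\ell_i$ for some $r_i\in\mathbb R$. Hence $\mu G$ is the Hessian of $\psi=\sum\psi_i(\langle\nabla\ell_i,y\rangle)$, where $\psi_i\ge0$ and $\psi_i''(t)=e^{-\kappa r_it}/(\kappa w_i)$.

If $o\in\overline\Omega$, then $r_i\ge0$, so each $\psi_i$ is superlinear at $-\infty$. The vectors $\nabla\ell_i$ span $\mathbb R^n$ and sum to zero, so $\min_i\langle\nabla\ell_i,y\rangle\le-c|y|$ for some $c>0$. Thus $\psi$ is superlinear, which gives steepness.

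*Case c with $\gamma>0$.* We may assume $o=0$. Put $\varepsilon_i=\ell_i(0)>0$. From $\sum\varepsilon_ip_i=0$ and orthocentricity, $\langle p_i,p_j\rangle=c(\delta_{ij}/\varepsilon_i-1)$ with $c>0$. Set
$$\omega_i=w_ie^{\kappa\langle p_i,y\rangle},\quad Z=\gamma+\sum\omega_i,\quad\tilde Z=\frac1\gamma+\sum\frac{\varepsilon_i^2}{\omega_i},\quad\psi=\frac1\kappa\log\tilde Z.$$
Represent a vector $\xi$ by the numbers $\xi_i=\langle p_i,\xi\rangle$, which satisfy $\sum\varepsilon_i\xi_i=0$. With $s=\sum\omega_i\xi_i/Z$ we have $\nabla^2\phi\,\xi=(\kappa/Z)\sum\omega_j(\xi_j-s)p_j$. So $\zeta=\frac Z{\kappa c}\nabla^2\phi\,\xi$ is represented by
$$\zeta_i=\frac{\omega_i}{\varepsilon_i}(\xi_i-s)-\gamma s.$$
The same formula computes $\frac{\tilde Z}{\kappa c}\nabla^2\psi\,\zeta$, with $\varepsilon_i^2/\omega_i$ and $1/\gamma$ in place of $\omega_i$ and $\gamma$. The corresponding mean is $\tilde s=\sum(\varepsilon_i^2/\omega_i)\zeta_i/\tilde Z=-\gamma s$, and the result is
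$$\frac{\varepsilon_i}{\omega_i}(\zeta_i-\tilde s)-\frac{\tilde s}\gamma=\xi_i.$$
Therefore (3) holds with $\mu=\kappa^2c^2/(Z\tilde Z)$. $\square$

**Remark 3.2** (Softmax). Identify $\mathbb R^n$ with $\{\theta\in\mathbb R^{n+1}\mid\sum\theta_i=0\}$, and let
$$Z=\sum_ie^{\theta_i},\qquad\pi_i=e^{\theta_i}/Z,\qquad u_i=e^{-\theta_i}.\tag{4}$$
This is case c for the regular simplex, with $\mu=1/Z$ and $\psi=\sum u_i$. Since $\prod u_i=1$, the geometric mean of $\pi$ is $1/Z$. The mirror potential is therefore
$$h(\pi)=-(n+1)(\pi_0\pi_1\cdots\pi_n)^{1/(n+1)}.$$

**Remark 3.3.** Without analyticity the list of functions is incomplete. Take a smooth radial $\phi$ that equals $|y|^2/2$ on a ball, and add inside that ball a small radial bump with a different center. The two solutions of (3) given by case b can be glued after a rescaling. We do not know whether smooth functions allow further domains, and we make no claim of necessity for $n=2$.

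## 4. PROOF OF THE CLASSIFICATION.

In this section $n\ge3$ and $G^2$ is conformally Hessian.

**4.1. A commutator equation.** We first show that $A$ is a Hessian in $x$, up to a multiple of the identity.

**Lemma 4.1.** *There are analytic functions $\rho$ and $F$ on $\Omega$ such that $H:=\nabla^2F=A+\rho I$. With $X:=A\nabla\rho$ and $C_v:=D_vH$ we have*
$$[H,C_v]=X\wedge v,\qquad\forall v\in\mathbb R^n.\tag{5}$$

*Proof.* Let $m$ be the gradient of $\log\mu$ in $y$, and let $T_\xi=\partial_\xi A$. By Lemma 3.1, $\partial_v(\mu G)w$ is symmetric in $v,w$. Since $\partial_vG=-GT_vG$, this gives
$$T_wGv-T_vGw=\langle m,w\rangle v-\langle m,v\rangle w.$$
As $T$ is the third derivative of $\phi$, we have $T_wGv=T_{Gv}w=(D_vA)w$. Hence
$$(D_vA)w-(D_wA)v=\langle m,w\rangle v-\langle m,v\rangle w.\tag{6}$$
Taking a trace shows that $m$ is analytic.

With $\nu=\sum m_jdx_j$, equation (6) says that $d(\sum_jA_{ij}dx_j)=-\nu\wedge dx_i$. So $d\nu\wedge dx_i=0$ for all $i$, and $d\nu=0$ because $n\ge3$. Thus $m=\nabla\rho$ in the variable $x$, and (6) says that $A+\rho I$ is a Hessian.

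Finally, the symmetry $T_\xi\eta=T_\eta\xi$ reads $C_{A\xi}\eta-\langle X,\xi\rangle\eta=C_{A\eta}\xi-\langle X,\eta\rangle\xi$. Pair this with $v$ and use the total symmetry of $C$ to obtain (5). $\square$

We fix a nonempty connected open set $U$ on which the eigenvalues of $H$ have constant multiplicities, and on which each eigenspace is orthogonal to $X$ either everywhere or nowhere. Eigenspaces of the first kind are called *inert*. If $X\not\equiv0$, we also require $X\ne0$ on $U$.

**Lemma 4.2.** *The following hold on $U$.*

(i) *Every eigenspace of dimension at least two is inert.*

(ii) *Let $\Pi$ be the orthogonal projection onto an inert eigenspace, with eigenvalue $\lambda$, and let $a=\lambda-\rho>0$. Then*
$$\partial_\xi\Pi=-b(\Pi\xi)^T-(\Pi\xi)b^T,\qquad b:=a(H-\lambda I)^{-2}X,\tag{7}$$
*where the inverse is taken on $\ker\Pi$.*

(iii) *If $X\neq0$, there is at most one inert eigenspace.*

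*Proof.* (i) If $e_i,e_j$ are orthonormal eigenvectors with the same eigenvalue, (5) gives $X_iv_j=v_iX_j$ for all $v$. So $X_i=X_j=0$.

(ii) Multiplying (5) by $\Pi$ on the right gives $(H-\lambda I)C_v\Pi=X(\Pi v)^T$. Differentiating $(H-\lambda I)\Pi=0$ then gives
$$(I-\Pi)D_v\Pi=-(H-\lambda I)^{-2}X(\Pi v)^T.$$
The matrix $D_v\Pi$ is the sum of this one and its transpose. Take $v=A\xi$.

(iii) Suppose that $(\Pi,b)$ and $(\Pi',b')$ belong to two inert eigenspaces. Then $\Pi'b\equiv0$. At a given point, take nonzero $\xi\in\operatorname{ran}\Pi$ and $\eta\in\operatorname{ran}\Pi'$. At that point (7) gives $\partial_\xi\partial_\eta\Pi=0$ and $\partial_\eta\partial_\xi\Pi=-(\partial_\eta b)\xi^T-\xi(\partial_\eta b)^T$. Hence $\partial_\eta b=0$.

Differentiating $\Pi'b=0$ along $\eta$ now gives $\langle b,b'\rangle=0$. This is absurd, because in an eigenbasis
$$\langle b,b'\rangle=aa'\sum_{X_j\ne0}\frac{X_j^2}{(\lambda_j-\lambda)^2(\lambda_j-\lambda')^2}>0.\qquad\square$$

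**4.2. The separable and radial cases.**

**Proposition 4.1.** *If $X\equiv0$, then case a holds. If $X\not\equiv0$ and $H$ has at most two distinct eigenvalues on $U$, then case b holds.*

*Proof.* If $X\equiv0$, all the spectral projections are constant on $U$, by (7). So $\nabla^2\phi$ is diagonal in a fixed orthonormal basis on $U$, and therefore on $\mathbb R^n$.

In the second situation, Lemma 4.2(i) shows that there are a simple eigenvalue and an inert eigenspace of dimension $n-1$. Its projection is $\Pi=I-ee^T$ with $e=b/|b|$, and (7) gives $\partial_\xi e=|b|\Pi\xi$.

We claim that a vector field $W$ on $U$ with $\Pi\partial_\xi W=0$ for all $\xi$ is constant. Write $\partial_\xi W=l(\xi)e$. The symmetry of $\Pi\partial_\eta\partial_\xi W$ gives $l(\xi)\Pi\eta=l(\eta)\Pi\xi$. Since $\Pi$ has rank at least two, $l=0$.

The claim applies to $y-e/|b|$ and to $x-ae/|b|$. Call these constants $y_0$ and $x_0$. Then $\nabla\phi(y)-x_0$ is parallel to $y-y_0$ on $U$, and hence on $\mathbb R^n$. This is case b. $\square$

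**4.3. The remaining case.** From now on $X\ne0$ and $H$ has at least three distinct eigenvalues on $U$.

**Proposition 4.2.** *There are constants $q,\beta$ such that, on $\Omega$, $DX=2qH+\beta I$ and $F-\frac q8|x|^4$ is a polynomial of degree at most three.*

*Proof.* By analyticity it suffices to work on $U$.

*Step 1.* Let $N=DX$ and $Q=C_X$. Differentiate (5) along $w$ and separate the parts that are antisymmetric and symmetric in $v,w$:
$$2[C_w,C_v]=Nw\wedge v-Nv\wedge w,\qquad2[H,D_wC_v]=Nw\wedge v+Nv\wedge w.\tag{8}$$
By (5), $Q$ commutes with $H$. At a given point choose a common orthonormal eigenbasis, with eigenvalues $\lambda_i$ for $H$ and $Q_i$ for $Q$. The Jacobi identity, (5), and the relations $C_vw=C_wv$ and $C_vX=Qv$ give
$$[H,[C_w,C_v]]=(Qw)v^T+v(Qw)^T-(Qv)w^T-w(Qv)^T.$$
Take $w=e_i$ and $v=e_j$, and insert the first equation of (8). For distinct $i,j,k$, the entries $(i,k)$ and $(i,j)$ yield
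$$(\lambda_i-\lambda_k)N_{kj}=0,\qquad(\lambda_i-\lambda_j)(N_{ii}+N_{jj})=2(Q_i-Q_j).$$
Since there are three distinct eigenvalues, the first relation shows that $N$ is diagonal. Summing the second cyclically over $i,j,k$ shows that the points $(\lambda_i,N_{ii})$ are collinear. Substituting back, we obtain
$$N=2qH+\beta I,\qquad Q=qH^2+\beta H+\sigma I.\tag{9}$$
The scalar functions $q,\beta,\sigma$ are smooth because $H$ and $I$ are linearly independent.

Both $(D_wN)v$ and $C_wv$ are symmetric in $v,w$. Hence $2\lambda_iD_{e_k}q+D_{e_k}\beta=0$ for all $i\ne k$. At least two values of $\lambda_i$ occur here, so $q$ and $\beta$ are constant.

*Step 2.* Let $E$ be the fourth derivative of $F-\frac q8|x|^4$, so that
$$E_{vw}=D_wC_v-q(vw^T+wv^T+\langle v,w\rangle I).$$
By (9) and the second equation of (8), $[H,E_{vw}]=0$. As $E$ is totally symmetric, its components vanish unless all four indices belong to the same eigenspace.

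Next, (5) gives $C_{Hw}=HC_w-Xw^T+\langle X,w\rangle I$. Adding the transpose,
$$HC_w+C_wH-2C_{Hw}=Xw^T+wX^T-2\langle X,w\rangle I.$$
Differentiating the second equation of (9) gives
$$(D_wC)_X=q(HC_w+C_wH-2C_{Hw})+(D_w\sigma)I.$$
Thus $E_{Xw}=l(w)I$ for a linear form $l$. The symmetry $E_{Xw}v=E_{Xv}w$ forces $l=0$.

An eigenspace that is not inert is a line that is not orthogonal to $X$, so $E$ vanishes on it. If there is no inert eigenspace, we are done.

*Step 3.* Otherwise there is exactly one, with projection $\Pi$, and $E$ is carried by it. We use a focal point argument in the spirit of [11]. Let $\Lambda(y)$ be the third derivative of $F-\frac q8|x|^4$ at $x=\nabla\phi(y)$. It is analytic on $\mathbb R^n$, and on $U$ we have $\partial_\eta\Lambda=0$ whenever $\Pi\eta=0$.

Let $y\in U$ and $\eta\in\ker\Pi(y)$. By (7), the vector $\Pi(y+t\eta)\eta$ solves a homogeneous linear differential equation in $t$, so it vanishes for small $t$. Hence $\Lambda(y+t\eta)$ is constant for small $t$, and then for all $t$. So $\Lambda$ is constant on the whole affine space $y+\ker\Pi(y)$.

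This space contains $J(y):=y-b/|b|^2$, so $\Lambda\circ J=\Lambda$ on $U$. Differentiating $\Pi b=0$ and using (7) gives $\Pi\partial_\xi J=0$ for every $\xi$. Thus $\partial_\xi J(y)$ is tangent to an affine space through $J(y)$ on which $\Lambda$ is constant. By the chain rule $\partial_\xi\Lambda(y)=0$, that is, $E=0$. $\square$

The proposition says that $A$ is quadratic in $x$, up to a multiple of the identity. This recalls the simple quadratic variance functions classified by Casalis [6]. The scalar term prevents us from applying that classification, so we linearize the equation directly.

**Lemma 4.3.** *We have $\kappa:=-q>0$, and*
$$e^{\kappa\phi(y)}=\sum_{p\in P}w_pe^{\kappa\langle p,y\rangle},$$
*where $P\subseteq\mathbb R^n$ has $n+1$ or $n+2$ points and all $w_p\ne0$. The convex hull of $P$ is $\overline\Omega$, and $w_p>0$ at its vertices. Moreover, there are a totally symmetric $3$-tensor $L$ and a symmetric matrix $K$ such that*
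$$\kappa pp^T-L_p-K\in\mathbb RI,\qquad\forall p\in P.\tag{10}$$

*Proof.* *Step 1.* By Proposition 4.2, there are constant $L$, $K$ and $c_0$ such that, with $s=\frac q2|x|^2-\rho$,
$$A=qxx^T+L_x+K+sI,\qquad X=q^2|x|^2x+qL_xx+(2qK+\beta I)x+c_0.$$
The gradient of $s$ in $y$ is $qAx-X=qsx-(qK+\beta I)x-c_0$. Setting $Z=e^{-q\phi}$, we obtain
$$
\begin{aligned}
\partial_\xi Z&=-q\langle Zx,\xi\rangle,\\
\partial_\xi(Zx)&=(L_{Zx}+ZK+ZsI)\xi,\\
\partial_\xi(Zs)&=-\langle(qK+\beta I)Zx+Zc_0,\xi\rangle.
\end{aligned}\tag{11}
$$
So the $n+2$ functions $Z,Zx_1,\dots,Zx_n,Zs$ span a space that is stable under differentiation.

Fix $\xi\neq0$. If $q=0$, then $t\mapsto\frac d{dt}\langle\nabla\phi(t\xi),\xi\rangle$ is a positive exponential polynomial, and it is integrable because $\Omega$ is bounded. If $q>0$, the function $t\mapsto Z(t\xi)e^{qt\langle\nabla\phi(0),\xi\rangle}$ is a positive exponential polynomial, and it is integrable by the strict convexity of $\phi$. Both contradict Lemma 2.2. Hence $\kappa=-q>0$.

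*Step 2.* Let $\mathcal V$ be the span of the translates of $Z$. It has dimension at most $n+2$. Suppose that $\xi$ exposes a point $p$ of $\overline\Omega$. For $z\in\Omega$, monotonicity gives
$$\langle\nabla\phi(y+t\xi)-z,\;y+t\xi-\nabla g(z)\rangle\ge0.$$
Dividing by $t$, we see that $\nabla\phi(y+t\xi)\to p$ as $t\to\infty$, for every $y$. Therefore $Z(y+t\xi)/Z(t\xi)\to e^{\kappa\langle p,y\rangle}$, and this exponential belongs to $\mathcal V$.

It follows that there are finitely many exposed points. By Straszewicz's theorem [17, Theorem 18.6], $\overline\Omega$ is a polytope. Choose affinely independent vertices $p_0,\dots,p_n$. Their exponentials span a subspace $\mathcal W$ of codimension at most one in $\mathcal V$. So there is $\alpha\in\mathbb R^n$ such that the components of $\nabla Z-Z\alpha$ lie in $\mathcal W$. Integrating, we get
$$Z=\sum_{i=0}^nw_ie^{\kappa\langle p_i,y\rangle}+(w+\langle c,y\rangle)e^{\langle\alpha,y\rangle},$$
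where $c=0$ unless $\alpha=\kappa p_j$ for some $j$.

In the latter case, let $\xi$ expose $p_j$. The function $Z(t\xi)e^{-\kappa t\langle p_j,\xi\rangle}$ is positive and decreasing, and it equals $t\langle c,\xi\rangle+O(1)$ as $t\to\infty$. So $\langle c,\xi\rangle=0$ for an open set of $\xi$, and again $c=0$.

*Step 3.* We now have the stated form of $Z$. If $\xi$ exposes a vertex $p$ of the convex hull of $P$, the term of $p$ dominates $Z(t\xi)$. Hence $w_p>0$ and $p=\lim\nabla\phi(t\xi)\in\overline\Omega$. Conversely, $P$ contains all the vertices of $\overline\Omega$, by Step 2. Finally, (10) follows from the second line of (11) and the linear independence of exponentials. $\square$

*Proof of Theorem 3.1.* By Propositions 3.1 and 4.1, it remains to derive case c from Lemma 4.3.

Fix $p\in P$ and put $L'_u=L_u-\kappa(up^T+pu^T+\langle u,p\rangle I)$. This tensor is totally symmetric. By (10), for each nonzero $u\in P-p$ there is a number $t_u$ with $L'_u=\kappa uu^T-t_uI$. For two distinct such vectors $u,v$, the identity $L'_uv=L'_vu$ reads
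$$(\kappa\langle u,v\rangle+t_v)u=(\kappa\langle u,v\rangle+t_u)v.$$
If $u,v$ are independent, then $t_u=t_v=-\kappa\langle u,v\rangle$. If they are parallel, comparison with a third, independent vector gives $t_u=t_v$, and the same conclusion follows. Thus
$$\langle p'-p,p''-p\rangle\text{ does not depend on the distinct points }p',p''\in P\setminus\{p\}.\tag{12}$$
If $P$ has $n+1$ points, Lemma 2.1 gives case c with $\gamma=0$.

Suppose that $P$ has $n+2$ points. Take $\varepsilon\ne0$ with $\sum\varepsilon_p=0$ and $\sum\varepsilon_pp=0$. By (10), $\sum\varepsilon_ppp^T=cI$, and we may assume $c\ge0$. Then $\sum\varepsilon_p\ell(p)^2\ge0$ for every affine function $\ell$. The vectors $(\ell(p))_{p\in P}$ form a hyperplane, so at most one $\varepsilon_p$ is negative, and hence exactly one is. Call the corresponding point $o$ and normalize $\varepsilon_o=-1$. Then
$$\sum_{p\neq o}\varepsilon_p(p-o)=0,\qquad\sum_{p\ne o}\varepsilon_p(p-o)(p-o)^T=cI.$$
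Taking the trace shows that $c>0$. The vectors $p-o$ with $\varepsilon_p>0$ therefore span $\mathbb R^n$ and are linearly dependent, so there are $n+1$ of them. Hence $\overline\Omega$ is a simplex and $o$ is an interior point. By (12), $o$ is its orthocenter.

It remains to show that $\gamma:=w_o$ is positive. Let $\pi_p=w_pe^{\kappa\langle p,y\rangle}/Z$, and let $\ell$ be the barycentric coordinate of a vertex $p_0$. Then
$$0<\kappa^{-1}\langle A\nabla\ell,\nabla\ell\rangle=\sum_p\pi_p\ell(p)^2-\ell(x)^2\le\pi_{p_0}+\pi_o\ell(o)^2.$$
If $\gamma<0$, the right side is negative at $y=t(o-p_0)$ for large $t$. So $\gamma>0$.

For the last assertion, cases a and b force a box and a ball. Up to translations and scalings, these domains are realized by $\phi_i=\log\cosh$ and $\Phi(r)=\sqrt{1+r^2}$. $\square$

## 5. APPLICATION TO OPTIMIZATION.

**5.1. The continuous method.** We now consider objectives that are convex in the original variable. The next result combines Proposition 3.1 with the Lyapunov argument of [2]. We write $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$.

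**Proposition 5.1.** *Assume $(H)$, and that $\phi$ is of type a, of type b, or of type c with $\gamma=0$ and $o\in\overline\Omega$. Let $f$ be convex on $\Omega$, with bounded and locally Lipschitz gradient. Then every solution of (1) exists for all $t\geq0$, and $f(x(t))\to\inf_\Omega f$.*

*Proof.* In the variable $y$, (1) is the gradient flow of a bounded function, so its solutions are global. By (2) and convexity,
$$\frac d{dt}D_h(z,x)=\mu\langle\nabla f(x),z-x\rangle\le\mu\,(f(z)-f(x)),\qquad\forall z\in\Omega.$$
Since $f(x(t))$ is nonincreasing, $f(x(t))-f(z)\le D_h(z,x(0))/\tau(t)$.

If $\tau$ were bounded, then $\nabla h(x(t))$ would be bounded, by (2). By steepness, $x(t)$ would stay in a compact subset of $\Omega$. There $\mu$ has a positive lower bound, which contradicts the boundedness of $\tau$. $\square$

Trajectories of mirror flows need not converge in general [5]. For softmax, when there is a minimizer in the interior, the mirror potential identifies the limit. Let $\Delta$ be the closed probability simplex of $\mathbb R^{n+1}$. With the notation (4), the gradient of $\theta\mapsto f(\pi)$ has components $\pi_i\delta_i$, where
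$$\delta_i=\partial_if(\pi)-\langle\pi,\nabla f(\pi)\rangle.$$

**Corollary 5.1** (Implicit bias). *Let $f(\pi)=f_0(W\pi)$, where $W$ is a matrix and $f_0$ is convex with locally Lipschitz gradient. Suppose that $f$ has a minimizer on $\Delta$ with positive entries. Then the softmax gradient flow started at $\theta=0$ converges to a minimizer $\pi^\infty$. This point maximizes $\sum\log\pi_i$ on $\{\pi\in\Delta\mid W\pi=W\pi^\infty\}$.*

*Proof.* The flow reads $\dot u_i=\delta_i/Z$, so $\langle z,u\rangle$ is nonincreasing for every minimizer $z$. A positive minimizer shows that $u$ is bounded. Since $\prod u_i=1$, the trajectory has a positive cluster point $\pi^\infty$, which is a minimizer by Proposition 5.1.

By the inequality of arithmetic and geometric means, $\langle\pi^\infty,u\rangle$ attains its minimum on $\{\prod u_i=1\}$ only when $\pi=\pi^\infty$. Its monotonicity therefore gives convergence. Finally, $u(t)$ stays in the span of $(1,\dots,1)$ and the rows of $W$. So the vector $(1/\pi_i^\infty)_i$ lies in this span, which is the required optimality condition. $\square$

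**5.2. Geodesic search on the simplex.** With a constant step $\eta$, the method of [13] for the entropy is softmax gradient descent:
$$\theta_i^{k+1}=\theta_i^k-\eta\,\pi_i^k\delta_i^k.\tag{13}$$
It preserves $\sum\theta_i=0$, a fact already used in [1].

**Theorem 5.1.** *Let $f$ be convex and differentiable on $\Delta$, with $\|\nabla f\|_\infty\le M$ and $\|\nabla f(\pi)-\nabla f(\pi')\|_\infty\le M\|\pi-\pi'\|_1$. Let $0<\eta\le1/(6M)$ and $R=\max_ie^{-\theta_i^0}$.*

**a.** *For every $k\geq1$, the iterates (13) satisfy*
$$f(\pi^k)-\min_\Delta f\le13\,MR\,(\eta Mk)^{-1/(n+1)}.$$

**b.** *Let $M=1$ and $u^0=(4,\frac14,1,\dots,1)$. For every $k\ge1/\eta$ there is a linear $f$ as above with*
$$f(\pi^k)-\min_\Delta f\ge\tfrac1{16}(\eta k)^{-1/n}.$$

*Proof.* We have $\|\pi-\pi'\|_1\le|\theta-\theta'|$, $|\delta_i|\le2M$ and $|\delta_i-\delta_i'|\le3M\|\pi-\pi'\|_1$. So the gradient in $\theta$ is $5M$-Lipschitz. By the descent lemma, $f(\pi^k)$ is nonincreasing and the numbers $s_k=|\theta^{k+1}-\theta^k|^2$ have sum at most $4\eta M\le2/3$. Hence $B_k:=\prod_{j<k}(1+s_j)$ lies in $[1,2]$.

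Put $\alpha_k=\eta/Z_k$ and $\tau_k=\sum_{j<k}\alpha_j$. Since $u_i\pi_i=1/Z$ and $1+t\le e^t\le1+t+t^2$ for $|t|\le1$,
$$u_i^k+\alpha_k\delta_i^k\le u_i^{k+1}\le(1+s_k)u_i^k+\alpha_k\delta_i^k.\tag{14}$$

**a.** Let $z$ be a minimizer and $e_j=f(\pi^j)-f(z)\le2M$. We may assume $e_k>0$. By convexity, $\langle z,\delta^j\rangle\le-e_j$. Pair the upper bound in (14) with $z$, divide by $B_{j+1}$ and sum. This gives
$$e_k\tau_k\le\sum_{j<k}\alpha_je_j\le2R.$$
In the same way, for $j\le k$,
$$u_i^j\le2(R+2M\tau_k)\le12MR/e_k.$$
As $\prod_iu_i^j=1$, it follows that $Z_j=\sum_i1/u_i^j\le(n+1)(12MR/e_k)^n$. Therefore
$$\eta Mk=M\sum_{j<k}Z_j\alpha_j\le\frac{n+1}6\Big(\frac{12MR}{e_k}\Big)^{n+1}.$$
The claim follows because $12\,((n+1)/6)^{1/(n+1)}\le12e^{1/(6e)}<13$.

**b.** Let $\epsilon=(\eta k)^{-1/n}/8$ and $f(\pi)=\epsilon\pi_1+\pi_2+\dots+\pi_n$, whose minimum is $0$. Here $\delta_0=-f$, $\delta_1=\epsilon-f$, and $\delta_i=1-f$ for $i\ge2$. The upper bound in (14) for $i=1$ gives
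$$u_1^j+\sum_{l<j}\alpha_lf(\pi^l)\le\tfrac12+2\epsilon\tau_j.$$
As long as $\tau_j\le1/(2\epsilon)$, the lower bound in (14) then gives
$$u_0^j\ge\tfrac52>u_1^j,\qquad u_i^j\ge\tfrac12(1+\tau_j)\quad(i\ge2).$$
During this phase $\pi_0^j\le\frac12$, so $f(\pi^j)\ge\epsilon/2$. Moreover,
$$Z_j\ge1/u_1^j=\prod_{i\neq1}u_i^j\ge\Big(\frac{1+\tau_j}2\Big)^{n-1}.$$
Since $\alpha_j\le1$, every step of this phase that ends above $1/(4\epsilon)$ has $1+\tau_j>1/(4\epsilon)$, and hence $\alpha_j\le\eta(8\epsilon)^{n-1}$. Crossing the interval $[1/(4\epsilon),1/(2\epsilon)]$ therefore takes at least $2(8\epsilon)^{-n}/\eta=2k$ steps. So step $k$ belongs to the phase, and $f(\pi^k)\ge\epsilon/2$. $\square$

**Remark 5.1.** Part b quantifies the attraction of softmax to nonoptimal vertices described in [15]. It is compatible with the rate $O(1/k)$ of [16], because here $f$ depends on $k$. We leave open the gap between the exponents $1/(n+1)$ and $1/n$.

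## 6. APPLICATION TO OPTIMAL CONTROL PROBLEMS.

Suppose now that the gradient of the objective is a control $c(t)$ chosen by an opponent. Let the method use a positive step size $\eta\in\mathcal C^1(\Omega)$. We obtain the state-constrained system
$$\dot x=-\eta(x)G(x)^{-2}c(t),\qquad|c(t)|\le1,\qquad x(t)\in\Omega.\tag{15}$$
The opponent maximizes the *regret* with respect to a point $z\in\Omega$,
$$\mathcal R_T(z)=\int_0^T\langle c(t),x(t)-z\rangle\,dt.$$
Let $V(x,z)$ be the supremum of $\mathcal R_T(z)$ over all horizons and all trajectories starting at $x$. The following dichotomy is a control version of the characterization of Hessian metrics in [2].

**Proposition 6.1.** *If $G^2/\eta=\nabla^2h$, then $V(x,z)=D_h(z,x)$. If $G^2/\eta$ is not a Hessian, there is $z\in\Omega$ such that from every initial point some control yields $\liminf_{T\to\infty}\mathcal R_T(z)/T>0$.*

*Proof.* Every piecewise $\mathcal C^1$ path in $\Omega$ solves (15) if it is traversed slowly enough. In the first case, $\mathcal R_T(z)=D_h(z,x)-D_h(z,x(T))$, and the point $z$ can be reached.

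In the second case, there is a loop along which $\oint\eta^{-1}G^2dx\ne0$. The regret of this loop is $\oint\langle\eta^{-1}G^2dx,z-x\rangle$. It is a nonconstant affine function of $z$, so it is nonzero for some $z\in\Omega$. After reversing the loop if necessary, it is positive. The opponent steers the state to the loop and repeats it periodically. $\square$

**Theorem 6.1.** *Assume $(H)$ and $n\ge3$. There is a positive step size $\eta\in\mathcal C^1(\Omega)$ for which $V$ is finite if and only if $g^*$ belongs to the list of Theorem 3.1. For every other $g$, each such step size allows linear regret.*

*Proof.* Combine Theorem 3.1 and Proposition 6.1, with $\eta=1/\mu$. $\square$

**Remark 6.1.** Softmax gradient methods are known to adapt poorly to changing objectives [12]. Equation (6) determines $\mu$ up to a constant factor. So for softmax a constant step allows linear regret, and the only remedy within (15) is a step proportional to the partition function $Z$ of (4). With $\eta=Z$ we have $\dot u_i=c_i-\langle\pi,c\rangle$. Trajectories are then global, and from $\theta=0$ the regret is $\langle z,u(0)-u(T)\rangle\le1$ for every $z\in\Delta$ and every $T$.
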